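# A balanced multiplicity adjustment for partitions of Gaussian means, and its exact consistency threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spitzner's multiplicity adjustment for variable selection is extended to the problem of deciding which of $p$ means are equal. Two properties of the original rule determine the extension uniquely, and its weights are those of Kingman's coalescent. The resulting posterior is studied in the vague-prior limit, for Gaussian samples of size $n$ with fixed dimension and known common covariance, when $\log n\ll\log p\ll n$. If every group of equal means has at least $m$ members, the exact threshold for uniform consistency is a squared standardized separation of $c_m\log p$, where $c_1=16$ and $c_m=4(1+1/m)+4\sqrt{1+1/m}$ for $m\ge2$. The number and sizes of the groups are otherwise unrestricted, and the rule has no tuning parameter. No Gibbs-form prior with a fixed cohesion function has a lower threshold. For $m=1$, and as $m\to\infty$ with $m\le p/3$, no procedure of any kind has a lower threshold.

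KEY WORDS: Partition analysis; neutral-data comparisons; multiple comparisons; Kingman's coalescent; exact recovery.

ABBREVIATED TITLE: A balanced adjustment for partitions.

## 1 Introduction

Spitzner (2014) adjusts for multiplicity in variable selection by a rule of one line. When a model $\mathcal M_s$ is tested against a model $\mathcal M_t$ having one more signal, the calibrated Bayes factor is multiplied by $\gamma_{st}=|A_s|$, the number of non-signals in $\mathcal M_s$. He suggests that the scheme may carry over to partition analysis, but gives no rule for that setting. This article asks what the rule should be, and how far apart the means must be for it to find their partition.

The two obvious transcriptions fail. If $|A_s|$ is read as the number of elementary alternatives, the resulting odds contradict one another. If it is read as the number of equality constraints, consistency requires a squared separation of order $p$. A third reading succeeds: the rule gives each model the same weight as all of its elementary alternatives together. The main result is the exact consistency threshold of the posterior so obtained, for Gaussian means of fixed dimension and known covariance. The threshold is of order $\log p$, even when singletons, small groups and very large groups occur together.

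The balancing principle is not new. Womack, Taylor-Rodríguez and Fuentes (2025) construct variable selection priors by fixing the odds of a model against those that nest it, or against its immediate extensions. They also observe that their construction applies to partially ordered model spaces. The count that solves the recursion for partitions is due to Kingman (1982). What is added here is the connection between the two, and the analysis of the posterior.

Other priors for multiple comparisons of means include the Dirichlet process of Gopalan and Berry (1998) and the beta-binomial priors of van den Bergh and Dablander (2022), whose consistency discussion keeps $p$ fixed. In Bayesian mixture analysis, Miller and Harrison (2014), Ascolani *et al.* (2023) and Ohn and Lin (2023) study the number of clusters or the mixing distribution. The present target is the entire partition.

The closest sharp results are non-Bayesian. X. Chen and Yang (2021) find the exact-recovery cutoff for at most order $\log p/\log\log p$ groups of equal size; in fixed dimension it is $8\log p$. J. Chen and Yang (2026) allow order $\log p$ groups, each of size at least of order $p/\log p$. Even, Giraud and Verzelen (2024) treat any known number of groups of comparable size, up to unspecified constants. These articles allow the dimension to grow, and the first two give polynomial-time algorithms; neither is attempted here. In fixed dimension, however, the results below keep sharp constants with no bound on the number of groups and no balance condition on their sizes. A single posterior achieves this without knowing the number of groups, their sizes or their separation.

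Section 2 derives the rule and states its properties. Section 3 compares it with familiar priors, and Section 4 records its limitations. Proofs are in the appendix.

## 2 Partition analysis by neutral-data comparisons

The data are independent $\nu$-dimensional Gaussian vectors $Y_{ij}\sim G(\theta_i,\Sigma)$, for $i=1,\dots,p$ and $j=1,\dots,n$. Throughout, $\nu$ is fixed and $\Sigma$ is known. Write
$$Z_i=n^{1/2}\Sigma^{-1/2}\bar Y_i=\mu_i+\xi_i,\qquad \xi_i\sim G(0,I).$$
For a partition $t$ of $\{1,\dots,p\}$, the model $\mathcal M_t$ asserts that the means are equal within each block $B\in t$. It has $|t|$ blocks and imposes $d_t=p-|t|$ equalities. For vectors $v_i$ and an index set $I$, put $\mathrm{SS}_I(v)=\sum_{i\in I}\|v_i-\bar v_I\|^2$.

### 2.1 The calibrated posterior

Under each model, give the block values of $\theta$ independent $G(0,\tau^2\Sigma)$ priors. A test of $\mathcal M_s$ against $\mathcal M_t$ is *elementary*, written $s\lessdot t$, if $t$ splits one block of $s$ in two. In analogy with formula (10) of Spitzner (2014), its Bayes factor on neutral data is assigned the value $\tau^\nu/\gamma_{st}$, and its posterior odds on neutral data are set to one.

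The implied prior odds are $\gamma_{st}/\tau^\nu$. They come from a single prior exactly when $\gamma_{st}=w_s/w_t$ for some positive weights $w$, in which case the calibration is called *coherent*. Then $P[\mathcal M_t]\propto w_t\tau^{\nu|t|}$, and Gaussian integration gives, as $\tau\to\infty$,
$$P[\mathcal M_t\mid Y]\ \propto\ w_t\prod_{B\in t}n^{-\nu/2}f(B),\qquad f(B)=|B|^{-\nu/2}e^{-\mathrm{SS}_B(Z)/2}.\tag{1}$$
All posterior probabilities below are of this form.

### 2.2 Selecting the calibration

In variable selection, $\mathcal M_s$ has $|A_s|$ elementary alternatives. Spitzner's rule therefore satisfies
$$\sum_{t:\,s\lessdot t}1/\gamma_{st}=1\quad\text{for every $s$ other than the largest model.}\tag{2}$$
A calibration satisfying (2) is called *balanced*. Both definitions make sense for any partially ordered set of models, with $\lessdot$ its covering relation.

**Theorem 1.** *A finite partially ordered set of models with a greatest element has exactly one coherent, balanced calibration. Its weight $w_s$ is proportional to the number of chains of elementary steps from $s$ to the greatest element. In variable selection, $\gamma_{st}=|A_s|$. In partition analysis,*
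$$w_t=\frac{d_t!}{2^{d_t}}\prod_{B\in t}|B|!,\qquad \gamma_{st}=\frac{d_s}{2}\binom{|B_1|+|B_2|}{|B_1|},\tag{3}$$
*where $t$ splits a block of $s$ into $B_1$ and $B_2$.*

Given the number of blocks, these weights are proportional to the law of Kingman's coalescent at that stage. The factor $\prod|B|!$ also occurs in finite mixtures with uniform Dirichlet weights (Miller and Harrison, 2018).

### 2.3 Asymptotic consistency in partition analysis

Let $\Theta(m,\Delta)$ collect the configurations $\mu=(\mu_1,\dots,\mu_p)$ whose distinct values are at least $\Delta$ apart and each occur at least $m$ times. Let $s(\mu)$ be the partition into equal values. Limits are taken as $n\to\infty$, with $p$ and $\Delta$ depending on $n$. A posterior is *consistent over* $\Theta(m,\Delta)$ if
$$\inf_{\mu\in\Theta(m,\Delta)}E_\mu\,P[\mathcal M_{s(\mu)}\mid Y]\to1.\tag{4}$$
Define $L=\log(pn^{\nu/2})$ and
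$$c_1=16,\qquad c_m=4(1+1/m)+4\sqrt{1+1/m}\quad(m\ge2).$$
Thus $c_2\approx10.90$, $c_3\approx9.95$, $c_{10}\approx8.60$, and $c_m\downarrow8$.

**Theorem 2.** *Suppose $\log p=o(n)$, and fix $m\ge1$ and $\epsilon>0$. The posterior (1) with weights (3) is consistent over $\Theta(m,\Delta)$ whenever $\Delta^2\ge(1+\epsilon)c_mL$.*

The classes shrink as $m$ grows, so $\Delta^2\ge(8+\epsilon)L$ suffices when $m\to\infty$. The theorem covers the ultra-high dimensional regime considered by Spitzner, in which $\log p=O(n^a)$ and squared gaps between the $\theta_i$ are at least of order $n^{-b}$, with $a,b>0$ and $a+b<1$.

When $\log n=o(\log p)$, one has $L\sim\log p$, and the next result shows that Theorem 2 is exact. Weights are of *Gibbs form* if $w_t=v_n(|t|)\prod_B\kappa(|B|)$, where $v_n>0$ is arbitrary and the cohesion function $\kappa>0$ is fixed. This includes (3), the Dirichlet process with any hyperprior on its concentration, and any prior that depends only on the number of blocks.

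**Theorem 3.** *Suppose $p\to\infty$, and fix $0<\epsilon<1$.*

*(i) Fix $m\ge1$. If $\Delta^2\le(1-\epsilon)c_m\log p$, the infimum in (4) tends to zero for all weights of Gibbs form.*

*(ii) Suppose either that $m=1$ and $\Delta^2\le16(1-\epsilon)\log p$, or that $m\le p/3$ and $\Delta^2\le8(1-\epsilon)\log p$. Then every estimator $\hat s$, randomized or not, has $\inf_{\Theta(m,\Delta)}P_\mu[\hat s=s(\mu)]\to0$.*

*(iii) Fix $m\ge1$. If $(\log p)/n\not\to0$, the weights (3) are not consistent over $\Theta(m,\Delta)$ for any $\Delta$.*

The constants have simple origins. For $m=1$, the critical error merges two neighboring singletons. For $m\ge2$, it moves one member of a much larger block into a neighboring block of size $m$. Most of the proof consists of showing that no other error is more dangerous, and that all errors can be summed.

## 3 Illustration: comparison with familiar priors

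Table 1 lists the weights for four means. The one-block model has four elementary alternatives with $\gamma_{st}=6$ and three with $\gamma_{st}=9$, and $4/6+3/9=1$.

| Block sizes | 4 | 3, 1 | 2, 2 | 2, 1, 1 | 1, 1, 1, 1 |
|---|---|---|---|---|---|
| Number of partitions | 1 | 4 | 3 | 6 | 1 |
| Weight of each | 18 | 3 | 2 | 1 | 1 |

Table 1: The balanced weights for $p=4$.

Suppose instead that $\gamma_{st}$ were the number of elementary alternatives to $s$. The adjustment between $1234$ and $12|3|4$ would be $7\cdot3$ by way of $123|4$, but $7\cdot2$ by way of $12|34$. That rule is incoherent.

The rule $\gamma_{st}=d_s$ is coherent, but its weights depend only on the number of blocks, as do the uniform and beta-binomial priors. The next result treats such weights, and those of a fixed Dirichlet process, when they are used in (1).

**Theorem 4.** *(i) Suppose $p\to\infty$ and $w_t$ depends on $t$ only through $|t|$. Consistency over $\Theta(1,\Delta)$ requires $\liminf\Delta^2/p\ge2/\pi$.*

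*(ii) Suppose $w_t=\alpha^{|t|}\prod_B(|B|-1)!$. If $s$ has $k\ge1$ non-singleton blocks, then $P[\mathcal M_s\mid Y]\le n^{\nu/2}/(\alpha k)$ for all data.*

Thus no hyperprior on the number of blocks can replace the binomial coefficient in (3). Moreover, Dirichlet weights with fixed $\alpha$ fail at every separation once $k\gg n^{\nu/2}$.

## 4 Conclusions

Spitzner's rule has one coherent, balanced extension to partitions. In the Gaussian setting of Section 2, with $\log n\ll\log p\ll n$, its consistency threshold is exactly $c_m\log p$. This is optimal among weights of Gibbs form for every fixed $m$. It is optimal among all procedures for $m=1$, and as $m\to\infty$ with $m\le p/3$.

For fixed $m\ge2$, optimality among all procedures is not claimed. Nor is it claimed that (3) is the only prior with these thresholds. Unknown covariance, unequal sample sizes, growing dimension and the cost of computing the posterior remain to be studied.

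## A Appendix

### A.1 Proof of Theorem 1

Coherence and (2) say that $w_s=\sum_{t:\,s\lessdot t}w_t$. Give the greatest element weight one. The recursion then has a unique solution, which counts chains. In variable selection the count is $|A_s|!$.

For partitions, read a chain backwards from the singletons. A block $B$ can be assembled by successive pairwise mergers in $\prod_{j=2}^{|B|}\binom j2=|B|!\,(|B|-1)!/2^{|B|-1}$ ways. The mergers of different blocks can be interleaved in $d_t!/\prod_B(|B|-1)!$ ways. Multiplication gives (3). ∎

### A.2 Proof of Theorem 2

The proof splits a false partition into connected pieces, as in a Peierls argument, and bounds their truncated first moments. Truncation at the largest observation plays the role it has in sparse detection (Ingster, 1997). Steps 1–4 reduce the theorem to two deterministic inequalities, which are proved in Steps 5 and 6.

**Notation.** Let $s$ be the true partition, with blocks $S$, and let $d=d_s$. Define $\eta>0$ by $(1+\eta)^2=1+\epsilon$, and set
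$$\Lambda=(1+\eta)L,\quad R=\sqrt{2\Lambda},\quad R_1=\sqrt{1+\eta}\,R,\quad M=L^{1/4},\quad\lambda=2n^{-\nu/2}.$$
Put $u=\sqrt{1+1/m}$ and $\delta=\sqrt{c_m/2}$. For every $m\ge1$,
$$\delta-1>u>1,\qquad m\delta^2\ge8,\qquad \delta^2\ge2u(1+u)=(1+u)^2+1/m.\tag{5}$$
The letter $K$ denotes constants depending only on $\nu,m,\epsilon$. All $o(\cdot)$ terms are uniform over configurations and partitions, and $n$ is taken sufficiently large.

The rescaled means $a_i=\mu_i/R_1$, written $a_S$ on $S$, have distinct values at least $\delta>2$ apart. A ball of radius $\rho$ therefore contains at most $(1+\rho)^\nu$ of them, and $\sum_Se^{-\|a_S-y\|^2}\le K$ for every $y$. The identity
$$\mathrm{SS}_I(v)=\frac1{2|I|}\sum_{i,j\in I}\|v_i-v_j\|^2\tag{6}$$
gives
$$\mathrm{SS}_I(a)\ge\frac{\delta^2}{2|I|}\Big(|I|^2-\sum_S|I\cap S|^2\Big)\ge\frac{\delta^2}2\Big(|I|-\max_S|I\cap S|\Big).\tag{7}$$

**Step 1: truncation.** Call $S$ *small* if $|S|<M^2$, and *large* otherwise. Let $K_0$ be a constant, chosen large enough in Steps 5 and 6; the constants $K$ do not depend on it. Let $I_i$ consist of $i$ and all members of small blocks $S$ with $\|a_S-a_i\|\le K_0$. Let $\mathcal G$ be the event that
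$$\sum_{j\in I_i}\|\xi_j\|^2\le R^2\ \text{ for all }i,\qquad \sum_{j\in S}\|\xi_j\|^2\le2R^2+2\nu|S|\ \text{ for all }S.$$
Use $P[\chi^2_k>y]\le(1-2\theta)^{-k/2}e^{-\theta y}$. For the first family, note that $|I_i|=o(L)$ and fix $\theta<1/2$ with $2\theta(1+\eta)>1$. For the second, take $\theta=1/4$. There are at most $2e^L$ conditions, so $P[\mathcal G]\to1$.

**Step 2: defects.** Given another partition, join each of its blocks to the true blocks it meets. A *defect* $(\Gamma,t)$ is a connected component of this graph, other than a correctly recovered block. It consists of a set $\Gamma$ of $r$ true blocks and a partition $t$ of their union into $q$ blocks. Put
$$X=\frac{\prod_{B\in t}|B|!\,f(B)}{\prod_{S\in\Gamma}|S|!\,f(S)},\qquad g=\begin{cases}(e\lambda/d)^{q-r},&q>r,\\ e^{(r-q)L},&q\le r.\end{cases}$$

For a false partition, let $A$ and $A'$ be the sums of $(q-r)_+$ and $(r-q)_+$ over its defects. Then $A\le d$, and
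$$\frac{(d-A+A')!}{d!}\le p^{A'}\frac{(d-A)!}{d!}\le p^{A'}(e/d)^A,$$
with the last factor read as one if $A=0$. Since $p/\lambda\le e^L$, the posterior odds of this partition against $s$ are at most the product of $gX$ over its defects.

A partition is determined by its defects. Hence $P[\mathcal M_s\mid Y]\ge e^{-\Xi}$, where $\Xi$ is the sum of $gX$ over all possible defects. It suffices to prove that $E[\Xi1_{\mathcal G}]\to0$.

**Step 3: the expectation for one defect.** The nonempty sets $C=B\cap S$ are *cells*; let there be $k$ of them. In each $B$ choose a largest cell, its *core*, of size $h_B$. The other $N_B$ members of $B$ are *strays*. Put $N=\sum N_B$. Connectedness gives $r-1\le k-q\le N$. Call $B$ *heavy* if its core lies in a large block and $h_B\ge M(N_B+1)$, and *light* otherwise.

For $i\in C\subset S$, write $x_i=x_C=\bar\xi_C/R_1$ and $z_i=z_C=a_S+x_C$. Define
$$Q=\sum_{B\in t}\mathrm{SS}_B(z),\qquad J=\sum_{S\in\Gamma\text{ small}}|S|\,\|\bar x_S\|^2.$$
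By Jensen's inequality, on $\mathcal G$ the array $x$ satisfies
$$\sum_{j\in I_i}\|x_j\|^2\le\frac1{1+\eta}\ \text{ for all }i,\qquad \frac1{|S|}\sum_{j\in S}\|x_j\|^2\le\frac{\zeta^2}2\ \text{ for large }S.\tag{8}$$
Here indices are restricted to the defect, and $\zeta^2=4/M^2+4\nu/R^2\to0$.

Within-cell sums of squares cancel from $X$. The product of $\prod f(B)/\prod f(S)$ and the joint density of the $\bar\xi_C$ is
$$(2\pi)^{-\nu k/2}\Big(\frac{\prod|C|}{\prod|B|}\Big)^{\nu/2}e^{-R_1^2Q/2}\prod_{S\in\Gamma}|S|^{\nu/2}e^{-|S|\|\bar\xi_S\|^2/2},\tag{9}$$
and $\prod|C|/\prod|B|\le2^N$. If $S$ has $j$ cells, integrate the mean of its largest cell over $\mathbb R^\nu$ and the other means over the ball of radius $R$. The factor belonging to $S$, including its powers of $2\pi$, contributes at most $j^\nu(KR^\nu)^{j-1}\le H^{j-1}$. Here $H=KL^{\nu/2}$, and $\lambda H\to0$ because $L=o(n)$.

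If $r=1$, then $N=Q=0$. The sum of $\prod|B|!/|S|!$ over partitions of $S$ into $q$ blocks is $\binom{|S|-1}{q-1}/q!$. Since $\sum_S(|S|-1)=d$, these defects contribute at most
$$\sum_{S:|S|\ge2}\ \sum_{q\ge2}\{e\lambda H(|S|-1)/d\}^{q-1}=O(\lambda H)\to0.$$

Assume from now on that $r\ge2$, so that $r\le2N$. Let $y_B$ be a true mean $a_S$ nearest to $\bar a_B$, and put $T=\sum_B\sum_{i\in B}\|a_i-y_B\|^2\le4\sum_B\mathrm{SS}_B(a)$. Under (8), $\|z_i-z_j\|\ge(1-2/\delta)\|a_i-a_j\|$. Thus (6) and (7) give
$$r+N+T\le KQ.\tag{10}$$

Two refinements of the integration are needed. First, for a small $S$, keep the exponential factor in (9) and integrate all its cell means over the ball. This costs $e^{o(L)}$ per small block, and retains the factor $e^{-R_1^2J/2}$.

Second, condition on the cell means and consider the core $C$ of a heavy block. Project its residuals $\xi_i-\bar\xi_C$ on the direction of $x_C$. The projections are negatively correlated Gaussians with variance $1-1/h_B$. On $\mathcal G$, each is at most $R-R_1\|x_C\|\le R(1-\|x_C\|)$. By Slepian's (1962) inequality, the probability of this is no greater than it would be under independence. It is therefore at most $(1-\pi_B)^{h_B}$, where
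$$\pi_B=1-\Phi\Big(\frac{R(1-\|x_C\|)}{\sqrt{1-1/M}}\Big)=e^{-\Lambda\{(1-\|x_C\|)^2+o(1)\}}.$$
Residuals of distinct cells are independent. Set $\pi_B=0$ for light blocks.

The *table* of a defect records $\Gamma$ and the sizes $|B\cap S|$, up to the ordering of the blocks $B$. At most $\prod|S|!/\prod|C|!$ defects share a table. Summing over them turns the factorials in $X$ into
$$\prod_B\frac{|B|!}{\prod_{C\subset B}|C|!}\le K^Ne^T\prod_B\binom{h_B+N_B}{N_B}.$$
For this inequality, apply the multinomial theorem to the non-core cells of $B$, with weights $K^{-1}e^{-\|a_S-y_B\|^2}$, whose sum is at most one.

Let $W$ be the sum of $gE[X1_{\mathcal G}]$ over the defects with a given table. Bound the remaining integrand by its maximum over the compact set (8). Since $k-r\le N+(q-r)_+$, it follows from (10) that
$$W\le e^{o(L)Q}\,g\,H^{(q-r)_+}e^{-(1+\eta)\Lambda(Q+J)}\prod_B\binom{h_B+N_B}{N_B}(1-\pi_B)^{h_B}.\tag{11}$$
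From here on, $x$ is a fixed maximizer, and all choices are made once for each table.

**Step 4: summation over tables.** A cell of a large block is *central* if $\|x_C\|\le\zeta$. By (8), the central cells contain at least half of that block. Choose a largest central cell as the block's *anchor*. A heavy block of $t$ is *anchored* if its core is an anchor. For a heavy block with core $C$, put
$$b_B=\min\big\{(\Lambda^{-1}\log h_B)^{1/2},\ 1-\|x_C\|\big\}<1,\qquad \psi_B=\sum_{i\in B\setminus C}\big(\|z_i-z_C\|^2-b_B^2\big).$$
For a light block, put $\psi_B=\mathrm{SS}_B(z)$. Let $\tilde b_B=b_B$ if $B$ is heavy and unanchored, and $\tilde b_B=0$ otherwise. Let $\mathcal A$ consist of $\min(q,r)$ blocks with the smallest values of $\tilde b_B$, and define
$$F=r-\sum_{B\in\mathcal A}(1-\tilde b_B^2)-\sum_{B\in t}\psi_B-J.$$
Let $S_0$ be a largest block of $\Gamma$. Steps 5 and 6 show that
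$$F\le0\ \text{ always},\qquad e^{\Lambda F}\le|S_0|e^{-\Lambda}\ \text{ if }q\le r\text{ and }Q\le4/\eta.\tag{12}$$

To use (12), encode the table as a tree. Take a spanning tree of its graph, rooted at $S_0$. Reattach each omitted edge at its $t$-block, with a new leaf representing its true block. Ordering the children gives a plane tree with one edge for each cell. Label the vertices by $a_S$ or $y_B$, as appropriate. Give each edge a type and a number $\varsigma_C$:

- An anchor has $\varsigma_C=1$.
- A non-anchor core of a block outside $\mathcal A$ has $\varsigma_C=1/|S_0|$.
- Any other cell has $\varsigma_C=1/\{(1+L)|C|\}$.

Record the sizes of the non-anchor cells. This code determines the table, since anchor sizes follow by subtraction. Assign it the mass
$$\varpi=\prod_{C=B\cap S}c_0\,\varsigma_C\,e^{-\|a_S-y_B\|^2}.$$
There are at most $4^k$ plane trees and $3^k$ assignments of types. Each sum over a recorded size is at most one, and each sum over a child's label is at most $K$. For a small enough constant $c_0$, the masses of all codes with a given root therefore sum to at most one.

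It remains to bound $W/\varpi$. For a heavy block, write $h=h_B$. The bounds $\binom{h+j}{j}\le(1+h)^j$ and $\binom{h+j}{j}(1-\pi_B)^h\pi_B^j\le1$ give
$$\binom{h+j}{j}(1-\pi_B)^h\le e^{j\Lambda\{b_B^2+o(1)\}}.$$
Use this with $j=N_B$, unless $B\in\mathcal A$ is unanchored. In that case $1/\varpi$ supplies an extra factor $h$, so use $j=N_B+1$ and
$$h\binom{h+N_B}{N_B}\le(N_B+1)\binom{h+N_B+1}{N_B+1}.$$
Also, by (6), a heavy block has $\sum_{i\in B\setminus C}\|z_i-z_C\|^2\le(1+1/M)\,\mathrm{SS}_B(z)$.

A light block has $h_B\le M^2(N_B+1)$. Its binomial coefficient is thus $e^{o(L)N_B}$, and its core size is $e^{o(L)(N_B+1)}$. The latter bound is needed only for the at most $r$ blocks in $\mathcal A$. Finally, non-core cell sizes have product at most $2^N$, and at most $N+r$ edges are of the third type. Substitution in (11), using (10), yields
$$W/\varpi\le\big(K\lambda H|S_0|/d\big)^{(q-r)_+}\,e^{\Lambda F-\eta\Lambda Q/2}.$$

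Now apply (12) and sum over the roots.

- Tables with $q>r$ have $|S_0|\ge2$. The sizes of such roots sum to at most $2d$, so these tables contribute $O(\lambda H)$.
- Tables with $q\le r$ and $Q>4/\eta$ contribute at most $pe^{-2\Lambda}$.
- The remaining tables contribute at most $\sum_{S_0}|S_0|e^{-\Lambda}=pe^{-\Lambda}$.

All three bounds tend to zero. Only (12) remains to be proved.

**Step 5: the first inequality in (12).** Mark $m$ members of each block of $\Gamma$. In a large block, take them from central cells, and take all of them from the anchor if it has at least $m$ members. Let $m\sigma_B$ be the number of marks in $B$, so that $\sum_B\sigma_B=r$. The set $I$ of marks in $B$ satisfies
$$\mathrm{SS}_I(z)\ge\sigma_B-1.\tag{13}$$

To prove (13), suppose $v=\sigma_B-1>0$, and put $D^2=\mathrm{SS}_I(a)$. First suppose that the means $a_i$, $i\in I$, have diameter greater than $K_0$, and take $j$ distinct values. Then $D^2\ge K_0^2/2$, and the packing bound forces $D^2/j\to\infty$ as $j\to\infty$. For large enough $K_0$, it follows that $\mathrm{SS}_I(z)\ge(1-2/\delta)^2D^2\ge j\ge v$.

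Otherwise $|I|$ is bounded, and (8) gives $\sum_I\|x_i\|^2\le(1+\eta)^{-1}+|I|\zeta^2\le1$. Hence $\mathrm{SS}_I(z)\ge(D-1)_+^2$. No true block supplies more than $m$ marks, so (5) and (7) settle the three possible cases:

- If $v\ge1$, then $D^2\ge\delta^2mv/2\ge4v$, and $(D-1)^2\ge v$.
- If $m+2\le|I|<2m$, then $D^2\ge\delta^2m(|I|-m)/|I|\ge4$, and $(D-1)^2\ge1>v$.
- If $|I|=m+1<2m$, then $D^2\ge\delta^2/u^2>3$, and $(D-1)^2>1/2\ge v$.

This proves (13).

An anchored block has $1\le\sigma_B\le1+N_B/m$. Each of its strays is at distance at least $\delta-1-\zeta\ge u$ from $z_C$, where $C$ is the core. Therefore
$$\psi_B\ge\sigma_B-1+N_B(1-b_B^2).\tag{14}$$

Next let $B$ be heavy and unanchored, with core $C\subset S$. All of its marks are strays. Write $b=b_B$ and $y=a_S+x_C/(1-b)$. Then $\|y-a_S\|\le1$ and $z_C=ba_S+(1-b)y$. For each stray $i$,
$$\begin{aligned}\|z_i-z_C\|^2-b^2&=b\|z_i-a_S\|^2+(1-b)\|z_i-y\|^2-b(1-b)\|y-a_S\|^2-b^2\\ &\ge b/m+(1-b)\|z_i-y\|^2,\end{aligned}$$
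because $\|z_i-a_S\|\ge\delta-1>u$. Put $U_B=\sum_{i\in B\setminus C}\|z_i-y\|^2$ for such a block, and $U_B=\mathrm{SS}_B(z)$ for a light block. In both cases,
$$\psi_B\ge\tilde b_B\sigma_B+(1-\tilde b_B)U_B,\qquad U_B\ge(\sigma_B-1)_+,\tag{15}$$
where the second inequality follows from (13).

By (14) and (15), every block satisfies
$$\psi_B\ge\sigma_B-\min(1,\sigma_B)(1-\tilde b_B^2).\tag{16}$$
The numbers $\min(1,\sigma_B)$ lie in $[0,1]$ and sum to at most $|\mathcal A|$. The choice of $\mathcal A$ therefore gives
$$\sum_B\min(1,\sigma_B)(1-\tilde b_B^2)\le\sum_{B\in\mathcal A}(1-\tilde b_B^2).$$
Summing (16) proves $F\le0$.

**Step 6: the second inequality in (12).** Suppose $q\le r$ and $Q\le4/\eta$. By (10), the quantities $r,N,k,T$ are bounded. The means in $\Gamma$ thus have bounded diameter, and $K_0$ is chosen to exceed that bound. Every anchor has at least $M^2/(2k)$ members, so it is the core of an anchored block. Now $\mathcal A=t$, and
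$$-F=J+\sum_B\big(\psi_B+1-\tilde b_B^2-\sigma_B\big).$$
Each summand is nonnegative by (16). The goal is $-F\ge1-\beta$, where $\beta=\Lambda^{-1}\log|S_0|$. Note that $b_B^2\le\beta$.

If an anchored block has a stray, (14) gives the result. Suppose none has. Then $\Gamma$ contains a small block, since otherwise $q\le r$ would make every block anchored and the graph disconnected. Write $\sum'$ for a sum over blocks that are not anchored, and let $b$ be the largest $\tilde b_B$. By (15),
$$\begin{aligned}-F&\ge J+{\sum}'\big\{(1-\tilde b_B)(U_B+1-\sigma_B)+\tilde b_B(1-\tilde b_B)\big\}\\ &\ge(1-b)\Big\{J+{\sum}'U_B-(r-q)\Big\}+b(1-b).\end{aligned}$$

Let $t'$ be the restriction of $t$ to the members of small blocks. Let $\ell$ be the number of small blocks in $\Gamma$ minus $|t'|$, so that $\ell\ge r-q\ge0$. It suffices to show that
$$J+{\sum}'U_B\ge\ell+1,\tag{17}$$
for then $-F\ge1-b^2\ge1-\beta$.

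The following estimate is where $c_m$ enters for $m\ge2$. Suppose a block of $t$ contains an entire small block $S$ and a further index $i$. Put $w=|S|^{1/2}\|\bar x_S\|$ and $v=\sqrt{1-w^2}$. By (8), $\|x_i\|\le v$. By (5) and the Cauchy–Schwarz inequality, $\delta\ge(1+u)v+w/\sqrt m$. Consequently,
$$w^2+\mathrm{SS}_{S\cup\{i\}}(z)\ge w^2+u^{-2}\big(\delta-v-w/\sqrt m\big)^2\ge w^2+v^2=1.\tag{18}$$

Choose cores for $t'$, let $N'$ be its number of strays, and put $D^2=\sum_{B\in t'}\mathrm{SS}_B(a)$. At least $\ell$ small blocks contain no core of $t'$. Together with (7) and the triangle inequality, this gives
$$N'\ge m\ell,\qquad D^2\ge\delta^2N'/2,\qquad {\sum}'U_B\ge(D-\rho)_+^2,$$
where $\rho^2\le1$ is the sum of $\|x_i\|^2$ over the members of small blocks. There are three cases.

*(a) No small block is split, and $\ell\ge1$.* Here $\rho^2=J$. The left side of (17) is at least $D^2/2\ge\delta^2m\ell/4\ge2\ell$.

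*(b) No small block is split, and $\ell=0$.* By connectedness, a small block $S$ is properly contained in some $B\in t$. If $B$ is light, (18) proves (17). If $B$ is heavy, its point $y$ is at distance at least $\delta-1$ from $a_S$, so
$$|S|\|\bar x_S\|^2+U_B\ge|S|(\delta-1)^2/2\ge mu^2/2\ge1.$$

*(c) Some small block is split.* Counting cells shows that $t'$ has at least $\ell+1$ non-core cells, so $N'\ge\ell+1$. If $m=1$, then $(D-1)^2\ge(2\sqrt{\ell+1}-1)^2\ge\ell+1$.

If $m\ge2$, then $N'\ge\max(2\ell,\ell+1)$, and
$$(D-1)^2\ge(\sqrt{2N'}-1)^2\ge\ell+1$$
unless $(\ell,N')$ is $(0,1)$ or $(1,2)$. In these two cases $N'=\ell+1$. Exactly one small block is then split, and every non-core cell of $t'$ is a singleton. Since $m\ge2$, these singletons all come from the split block. They lie in $\ell+1$ different blocks of $t'$, each of which has an entire small block as its core. Applying (18) to each proves (17).

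This establishes (12) and completes the proof. ∎

### A.3 Proof of Theorem 3

In (i) and (ii), equality may be assumed in the bound on $\Delta$. All displacements below are along the first coordinate axis, and separate collections of blocks are placed far apart.

*(ii)* For $m=1$, form $\lfloor p/2\rfloor$ pairs. Independently, and with equal probabilities, give each pair the means $(0,0)$ or $(-\Delta/2,\Delta/2)$ relative to its own location. The Bayes error for one pair is $\Phi(-\Delta/\sqrt8)=p^{-1+\epsilon+o(1)}$. By independence, the Bayes probability of deciding all pairs correctly tends to zero.

For $m\le p/3$, fix $m$ means at $0$ and $m$ means at $\Delta$. Assign each of the remaining means, of which there are at least $p/3$, to one of these two values at random. The Bayes error for each is $\Phi(-\Delta/2)=p^{-1+\epsilon+o(1)}$, and the same conclusion follows.

*(i)* For $m=1$, apply (ii) to a draw from the posterior. For $m\ge2$, put $\varrho=1+\epsilon/4$ and fix $k\ge m$ with $\varrho\sqrt{k/(k+1)}>1$. Form order $p$ pairs of blocks $S,S'$, of sizes $k+1$ and $m$, with the mean of $S'$ exceeding that of $S$ by $\Delta$. Put the remaining indices in one block of size at least $m$.

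In each pair choose $i\in S$. Moving $i$ to $S'$ preserves the number of blocks. It multiplies the posterior probability by a fixed positive constant times $e^{(\|U\|^2-\|V\|^2)/2}$, where
$$U=\sqrt{k/(k+1)}\,(Z_i-\bar Z_{S\setminus\{i\}}),\qquad V=(\bar Z_{S'}-Z_i)/u.$$

Consider the noise vector equal to $\varrho\Delta/(2u)$ at $i$, to $-\varrho\Delta(u-1)/(2u)$ on $S'$, and to zero on the rest of $S$. Its squared norm is $2\varrho^2\Delta^2/c_m\le2(1-\epsilon/4)\log p$. The noise of a given pair lies within unit distance of it with probability at least $p^{-1+\epsilon/4-o(1)}$. With probability tending to one, this occurs for some pair. For that pair,
$$\|U\|\ge\frac{\Delta}{2u}-O(1),\qquad\|V\|\le(2-\varrho)\frac{\Delta}{2u}+O(1),$$
and the odds in favor of the move diverge.

*(iii)* Take order $p$ true blocks of size $\max(m,2)$. By (1) and (3), detaching one specified member from the $j$th block has odds at least $(Kp)^{-1}n^{-\nu/2}e^{\|U_j\|^2/2}$, where the $U_j$ are independent $G(0,I)$ vectors. The variables $e^{\|U_j\|^2/2}1\{\|U_j\|^2\le\log p\}$ have mean proportional to $(\log p)^{\nu/2}$ and are bounded by $\sqrt p$. By Chebyshev's inequality, the total odds exceed $K^{-1}\{(\log p)/n\}^{\nu/2}$ with probability tending to one. This contradicts (4). ∎

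### A.4 Proof of Theorem 4

*(i)* Let $\omega$ be $n^{-\nu/2}$ times the ratio of the two-block weight to the one-block weight. When all means are zero, splitting by the sign of the first coordinate reduces the sum of squares by $\{2/\pi+o_P(1)\}p$. Consistency therefore requires $\log\omega\le-\{1/\pi-o(1)\}p$.

Now move one mean to distance $\Delta$ from the others. The odds of the true model against the one-block model are at most $2^{\nu/2}\omega\exp\{(\Delta+O_P(1))^2/2\}$. These odds must diverge, which proves the claim.

*(ii)* Detaching one member from a non-singleton block $S$ has odds at least $\alpha n^{-\nu/2}/(|S|-1)$, whatever the data. There are at least $|S|-1$ distinct partitions of this kind. Summation over the $k$ blocks gives total odds of at least $\alpha kn^{-\nu/2}$ against $\mathcal M_s$. ∎
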